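# Resilience for Digraph Queries with Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky and Semanišinová showed that, in bag semantics, the resilience problem of every union of conjunctive digraph queries is in P or NP-complete. We allow inequalities in the queries. The task is then to delete few arcs from a digraph so that no member of a fixed finite set of digraphs remains as a subgraph. We prove that the digraph case becomes the general case: every resilience problem for a union of conjunctive queries with inequalities, over any signature, is polynomial-time equivalent to one for digraphs. In set semantics the dichotomy fails: there is a finite set of connected digraphs whose arc deletion problem is neither in P nor NP-hard, unless P = NP. Both constructions bound the out-degree and leave the in-degree unbounded. For connected queries on databases without loops and 2-cycles, we classify in bag semantics all problems that impose no such one-sided bound of 2 or more, except for two variants of triangle-free 2-matching. On these databases we obtain a full dichotomy for connected queries with at most two inequalities per disjunct.

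## 1 Introduction

For a fixed query $\mu$, the *resilience problem* asks whether $\mu$ can be made false in a given database by deleting at most $u$ tuples [11]. In *set semantics* every tuple counts once. In *bag semantics* tuples have multiplicities, which act as deletion costs.

Bodirsky, Semanišinová, and Lutz [3] expressed resilience for unions of conjunctive queries in bag semantics as a valued constraint satisfaction problem. Building on this, Bodirsky and Semanišinová [2] proved a P versus NP-complete dichotomy for *digraph queries*, that is, for the signature with one binary relation. Digraphs are a very special case there: up to equivalence, only three nonempty unions of connected queries are tractable.

Integrity constraints usually require inequalities. For example, the violation of a functional dependency is a conjunctive query with one inequality, and its resilience is the cost of an optimal repair [17]. With inequalities, a digraph query says precisely that the database has a subgraph from a given finite list. We thus arrive at the directed version of Yannakakis's problem of classifying edge deletion problems [20].

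For undirected graphs, the known results suggest a dichotomy. Edge deletion is NP-hard if no forbidden graph is bipartite [1]. For a single forbidden graph it is in P for star forests and NP-hard otherwise, by work of Gishboliner, Levanzov, and Shapira [13] and of Gishboliner and Honest [12].

We show that digraphs behave differently. From now on, a *query* is a union of conjunctive queries with inequalities.

**Theorem 1.** *For every query $\mu$ over a finite relational signature there is a digraph query $\mu'$ such that the following problems are polynomial-time equivalent: resilience for $\mu$ in bag semantics, resilience for $\mu'$ in bag semantics, and resilience for $\mu'$ in set semantics. If $\mu$ is connected, then so is $\mu'$.*

Hence, extending the dichotomy of [2] to digraph queries with inequalities would settle all signatures at once. In set semantics no such dichotomy exists.

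**Theorem 2.** *There is a finite set $\mathcal F$ of connected loopless digraphs such that, unless P = NP, the following problem is neither in P nor NP-hard: given an unweighted digraph and $u\in\mathbb N$, can we delete at most $u$ arcs so that no member of $\mathcal F$ remains as a subgraph? Moreover, unless P = NP, it is undecidable whether this problem is in P for a given finite set $\mathcal F$.*

Both theorems also hold when the inputs are *oriented*, that is, have no loops and no 2-cycles. Their proofs use queries that bound the out-degree by a constant, which can be any $b\ge4$, and leave the in-degree unbounded.

Our third result shows that one-sided degree bounds are the main obstacle to a classification. Theorem 9 treats, in bag semantics and on oriented databases, all connected queries that impose no one-sided bound of 2 or more. It gives an explicit list outside of which the problem is NP-complete. All problems on the list are in P, except possibly two. One tractable family needs a new algorithm, based on optimum branchings. The following is a consequence.

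**Theorem 3.** *Let $\mu$ be a connected digraph query with at most two inequalities in each disjunct. Then resilience for $\mu$ on oriented databases in bag semantics is in P or NP-complete.*

Theorems 1 and 2 have analogues in the work of Feder and Vardi [8], who showed that digraph CSPs capture all finite-domain CSPs and that monotone monadic SNP with inequality has no dichotomy. Their reductions can reject malformed inputs, whereas we have to compute the optimum on every input. Our intermediate problem comes from Ladner's theorem [16], in the padding form due to Impagliazzo (see [4]). The hardness proofs use a result of [2], a blow-up argument as in [1, 14], and gadgets of a kind familiar from restricted matchings [15].

We do not decide whether all queries have a dichotomy in bag semantics. One-sided bounds of 2 and 3 are covered neither by our constructions nor by Theorem 9.

## 2 Preliminaries

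### 2.1 Queries and resilience

Signatures are finite and relational, and arities are positive. A *conjunctive query with inequalities* is an existentially quantified conjunction of relational atoms and inequalities $x\ne y$. We require at least one relational atom, and every variable must occur in one. A query is *connected* if in each disjunct the relational atoms form a connected structure.

A *copy* of a structure is its image under an injective homomorphism. For every query $\mu$ there is a finite set $\mathcal F$ of *obstructions* such that a database satisfies $\mu$ if and only if it contains a copy of a member of $\mathcal F$. To obtain $\mathcal F$, identify variables in all ways that respect the inequalities. Conversely, every finite set of structures, each with a tuple and without isolated elements, arises from a query. Both translations preserve connectedness. A database without such a copy is *$\mathcal F$-free*.

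Multiplicities are written in unary and also called *weights*. The *resilience* $\operatorname{res}_\mu(\mathfrak A)$, or $\operatorname{res}_{\mathcal F}(\mathfrak A)$, is the least total weight of a set of tuples whose deletion makes $\mu$ false in $\mathfrak A$. In set semantics all weights are 1. The decision problems are in NP.

### 2.2 Digraphs

The terms *connected*, *tree*, *forest*, *star*, *bridge*, and *triangle* refer to the underlying undirected graph. An *out-leaf* at $v$ is an arc from $v$ to a new vertex, and an *in-leaf* is defined dually. An *out-star* consists of out-leaves at a single vertex. A digraph is *antidirected* if every vertex is a source or a sink. A *branching* is a digraph of out-degree at most 1 without directed cycles.

## 3 Digraph queries are universal

Fix $b\ge4$ and let $s:=b-1$. Let $\mu$ be a query with obstruction set $\mathcal G$. The *type* of a tuple consists of its relation symbol and its pattern of equal entries. We write a tuple as a *fact* $\kappa(a_1,\dots,a_r)$, where $\kappa$ is its type and $a_1,\dots,a_r$ are its distinct entries in order of first occurrence. For each type choose an integer $q\ge\max(r+2,4b)$, using different integers for different types.

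**Definition 4.** The digraph $C_\kappa$ has *inner vertices* $\mathbb Z_{2q}$ and *terminals* $t_0,\dots,t_{q-1}$. Each inner vertex $i$ has arcs to $i+1,\dots,i+s$. The in-neighbours of $t_0$ are $0$ and $q+1$, those of $t_1$ are $1$ and $q$, and those of $t_j$ for $j\ge2$ are $j$ and $j+q$. A *cluster* is a copy of some $C_\kappa$. Its *fact* is $\kappa(a_1,\dots,a_r)$, where $a_j$ is the image of $t_{j+1}$.

Every inner vertex has out-degree $b$ and exactly one terminal out-neighbour. The two in-neighbours of a terminal are not adjacent.

The fact of a cluster is well defined. The number of inner vertices determines $\kappa$. The ends of the arc $i\to i+d$ have $s-d$ common inner out-neighbours, so every automorphism of $C_\kappa$ rotates $\mathbb Z_{2q}$. It must preserve $\{0,1,q,q+1\}$, so it rotates by $0$ or $q$ and fixes $t_2,\dots,t_{q-1}$.

**Lemma 5.** *Let $M$ and $M'$ be loopless digraphs of out-degree at most $b$. Suppose that $M'=M$, or that $M'$ arises from $M$ by replacing one arc leaving $u$ by another. If $u$ is an inner vertex of clusters $C\subseteq M$ and $C'\subseteq M'$, then $C=C'$.*

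*Proof.* Let $I$ and $I'$ be the sets of inner vertices and let $J:=I\cap I'$. Identify $I$ with $\mathbb Z_{2q}$, rotated so that $u=0$. Each vertex of $J\setminus\{u\}$ has the same out-neighbours in both clusters, and $u$ has at least $b-1$ common ones. At most two of these common out-neighbours are terminals of $C$ or $C'$. So $u$ has an out-neighbour $v\in J\cap\{1,\dots,s\}$, and $v$ has two out-neighbours $x<y$ in $J\cap\{v+1,\dots,v+s\}$.

If two adjacent vertices of $J\setminus\{u\}$ have a common out-neighbour $w\in I$, then $w\in J$. Otherwise, $w$ would be a terminal of $C'$ with adjacent in-neighbours. Applied to $(x,y)$, this gives $y+1\in J$. Applied to $(y,y+1)$ and so on, it gives $y,\dots,2q-1\in J$. Since $s\ge3$, the pairs $(-2,-1)$ and $(-1,1)$ give $1,2\in J$, and continuing we obtain $I\subseteq I'$. By symmetry, $I=I'$.

Thus $C$ and $C'$ differ at most in one arc leaving $u$. Suppose that $u\to x$ is in $C$ but not in $C'$. Then the in-degree of $x$ in $C'$ is $s-1$ if $x\in I$, and $1$ if $x\notin I$. Both are impossible. ∎

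*Proof of Theorem 1.* Let $\mathcal F$ consist of the out-star with $b+1$ arcs and of all unions of clusters that have one cluster for each fact of a copy of a member of $\mathcal G$. Up to isomorphism, $\mathcal F$ is finite. Its members are connected if those of $\mathcal G$ are. They are loopless, so we may ignore loops in the input. A digraph is $\mathcal F$-free if and only if it has out-degree at most $b$ and the facts of its clusters do not satisfy $\mu$. Let $\mu'$ be the query with obstruction set $\mathcal F$.

Let $G$ be a digraph with weights $w$. Obtain $M_0\subseteq G$ by keeping $b$ heaviest arcs leaving each vertex, or all of them if there are fewer. If $u$ has at least $b$ outgoing arcs, let $\delta(u)$ be the difference between their $b$-th and $(b+1)$-st largest weights, where a missing weight counts as 0. For a cluster $C\subseteq M_0$, let $\delta(C)$ be the minimum of $\delta(u)$ over its inner vertices.

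Let $\mathfrak A$ be the bag database in which the multiplicity of a fact is the sum of $\delta(C)$ over its clusters $C\subseteq M_0$. It can be computed in polynomial time. We claim that
$$\operatorname{res}_{\mathcal F}(G)=w(G)-w(M_0)+\operatorname{res}_\mu(\mathfrak A).\tag{1}$$

By Lemma 5, distinct clusters of $M_0$ have disjoint sets of inner vertices. Let $M\subseteq G$ be $\mathcal F$-free. At every vertex, the outgoing weight in $M$ is at most that in $M_0$. If a cluster $C$ of $M_0$ is not contained in $M$, then it is smaller by at least $\delta(C)$ at some inner vertex of $C$. The facts that still have a cluster in $M$ do not satisfy $\mu$. Hence $w(M_0)-w(M)\ge\operatorname{res}_\mu(\mathfrak A)$.

Conversely, take an optimal set of facts to delete from $\mathfrak A$, and add the facts of multiplicity 0. Treat their clusters $C$ one after another. Choose an inner vertex $u$ with $\delta(u)=\delta(C)$. Replace its lightest outgoing arc by the heaviest unused one, or delete it if there is none. This costs $\delta(C)$ and destroys $C$. It creates no new cluster, since a new cluster would have $u$ as an inner vertex, contrary to Lemma 5. The result is $\mathcal F$-free, which proves (1).

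Equation (1) reduces resilience for $\mu'$ in bag semantics to resilience for $\mu$. In the other direction, given a bag database, create one cluster for each occurrence of a fact. All its vertices are new, except for the entries of the fact. The resulting graph $G$ is unweighted and oriented, and $M_0=G$. By Lemma 5 it has no further clusters. So (1) reduces resilience for $\mu$ to resilience for $\mu'$ in set semantics, which is a special case of bag semantics. ∎

**Lemma 6.** *For every connected query $\mu$ there is a finite set $\mathcal F'$ of connected loopless digraphs such that resilience for $\mu$ and for $\mathcal F'$ are polynomial-time equivalent in set semantics.*

*Proof.* Add to $\mathcal F$ all unions of two distinct clusters with the same fact. In an unweighted digraph $G$, every $\delta(C)$ is 0 or 1. Let $p$ be the number of clusters of $M_0$ with $\delta(C)=1$, and let $\mathfrak A$ be the set of their facts. Now at most one cluster per fact may survive, and the proof of (1) gives
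$$\operatorname{res}_{\mathcal F'}(G)=w(G)-w(M_0)+(p-|\mathfrak A|)+\operatorname{res}_\mu(\mathfrak A),$$
where $|\mathfrak A|$ is the number of facts. For the other direction, create one cluster per fact. ∎

## 4 Failure of the dichotomy in set semantics

For a function $h$ on the positive integers, let $\mathrm{SAT}_h$ be the set of triples $(\varphi,1^k,1^{k^{h(k)}})$, where $\varphi$ is a satisfiable 3-CNF formula in $x_1,\dots,x_k$ without repeated clauses. The next lemma is the standard padding argument [4, 16]. We include it because we need the space bound.

**Lemma 7.** *There is a nondecreasing function $h\ge1$, computable in space $O(\log k)$, such that, unless P = NP, $\mathrm{SAT}_h$ is neither in P nor NP-hard under Turing reductions.*

*Proof.* Enumerate the clocked polynomial-time machines $M_1,M_2,\dots$. Consider the following procedure, which starts with $e=1$. It runs through all strings $z$ and compares $M_e(z)$ with membership in $\mathrm{SAT}_h$, decided by brute force. When they differ, it increases $e$ and starts over. Let $h(k)$ be the value of $e$ after $\lfloor\log_2k\rfloor$ steps. This is not circular: testing $z$ requires $h(k)$ only for $k\le|z|$, and at least $|z|$ steps have already passed.

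Assume P ≠ NP. If $h$ were bounded, then $\mathrm{SAT}_h$ would be NP-hard and decided by the last $M_e$. So $h$ is unbounded and $\mathrm{SAT}_h\notin$ P.

Suppose that 3-SAT reduces to $\mathrm{SAT}_h$ in time $n^c$. Every well-formed oracle question has $k^{h(k)}\le n^c$. For large $n$ this gives $k\le n^{1/8}$ and $|\varphi|\le\sqrt n$. Answering the questions recursively solves 3-SAT in time $T(n)\le n^{O(1)}T(\sqrt n)$, which is polynomial. This is a contradiction. ∎

An instruction of a *counter machine* either increments a counter, or tests a counter for zero and decrements it if it is positive. Polynomially bounded counters can simulate logarithmic space [10]. So there is a deterministic counter machine with the following behaviour when started with $j$ in the first counter and zero in the others. For $j=0$ it does not halt. For $j\ge1$ it computes $j^{h(j)}$ and then halts with all counters zero. The largest counter value $m(j)$ in this run satisfies
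$$j^{h(j)}\le m(j)\le(j+1)^{O(h(j))}.$$

**Lemma 8.** *There is a connected query $\mu$ whose resilience problem in set semantics is polynomial-time Turing equivalent to $\mathrm{SAT}_h$.*

*Proof.* We first describe a query with a nullary symbol $\mathrm{Hub}$ and make it connected at the end. There are also a unary symbol $Z$ (zero), a binary symbol $S$ (successor), and ternary symbols $C_\sigma$ for $\sigma\in\{0,1\}^3$. For every $i\in\{0,1\}$ and every state $q$ there are symbols $T_{i,q}$ and $F_{i,q}$. Their arguments are an *address* $j$ and a tuple $\bar x$ with one entry per counter. We call $\xi=(i,q,j,\bar x)$ a *signal* and write $T(\xi)$ and $F(\xi)$ for its two tuples. Let $q_0$ and $q_1$ be the initial and the halting state.

The query has the disjuncts $T(\xi)\wedge F(\xi)$, and the conjunction of $\mathrm{Hub}$ with each of the following.

1. There are two distinct zeros, or an element has two distinct successors or two distinct predecessors, or a zero has a predecessor.
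2. $Z(z)\wedge F(0,q_0,j,(j,z,\dots,z))\wedge F(1,q_0,j,(j,z,\dots,z))$.
3. $T(i,q,j,\bar x)\wedge F(i,q',j,\bar y)$, together with the atom stating that $(q',\bar y)$ follows from $(q,\bar x)$. For an instruction on counter $l$, this atom is $S(x_l,y_l)$ for an increment, $S(y_l,x_l)$ for a decrement, and $Z(x_l)$ for a successful zero test. Unchanged counters use the same variable in $\bar x$ and $\bar y$.
4. $Z(z)\wedge C_\sigma(j_1,j_2,j_3)\wedge\bigwedge_{l=1}^3T(\sigma_l,q_1,j_l,(z,\dots,z))$.

Consider a database with $n$ elements in which exactly $d$ signals have both tuples. Its resilience is at least $d$. It is at most $d+1$, since we may delete one tuple of each of these signals and $\mathrm{Hub}$. It equals $d$ if $\mathrm{Hub}$ is absent, and $d+1$ if $\mathrm{Hub}$ is present and item 1 holds.

In the remaining case, the resilience is $d$ if and only if the following formula $\Phi$ is satisfiable. Its variables are the signals that have at least one tuple. A signal with only one tuple gives a unit clause. Item 2 gives the disjunction of two *start signals*, item 3 gives implications, and item 4 gives negative clauses on *halting signals*.

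*Reduction to $\mathrm{SAT}_h$.* Every clause not coming from item 4 involves a single address. The clauses for an address $j$ have at most two minimal solutions. They are obtained by closing the positive unit clauses under the implications, after adding one start signal if item 2 applies. Since the other clauses are negative, only minimal solutions matter. If some address has none, then $\Phi$ is unsatisfiable.

Suppose that two minimal solutions for $j$ differ on a halting signal. Then this signal is reachable from a start signal by implications. Along the way, the first counter moves from $j$ to the zero along $S$-tuples. As item 1 fails, the $S$-component of the zero is a directed path starting there, and we identify it with an initial segment of $\mathbb N$. All counters stay on this path, so the implications follow the true run on input $j$. Hence $j\ge1$ and $j^{h(j)}\le m(j)\le n$.

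For all other addresses we fix any minimal solution. What remains is a 3-CNF formula in $x_1,\dots,x_k$ with $k^{h(k)}\le n$, so one question to $\mathrm{SAT}_h$ suffices.

*Reduction from $\mathrm{SAT}_h$.* Given $\varphi$ and $k$, take $\mathrm{Hub}$ and a successor path from a zero to $\max_{j\le k}m(j)$. For $1\le j\le k$ and $i\in\{0,1\}$, add both tuples of every signal along the run on $j$. Add $C_\sigma(j_1,j_2,j_3)$ for each clause that is falsified by setting $x_{j_l}=\sigma_l$ for $l=1,2,3$. The size of this database is polynomial in $k^{h(k)}$, and $\Phi$ is satisfiable if and only if $\varphi$ is.

Finally, give every symbol an additional first argument, and use one new variable for it throughout each disjunct. The query is now connected. Every database splits according to the first argument into independent instances of the problem above, and their resiliences add up. ∎

*Proof of Theorem 2.* The first statement follows from Lemmas 6, 7, and 8.

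For the second, apply the construction of Lemma 8 to a machine that erases its input, runs a given counter machine, and then clears all counters. If the given machine halts, then $m(j)\le j+O(1)$ and the problem is NP-hard. Otherwise, no halting signal is reachable from a start signal, and the problem is in P. Lemma 6 is effective, so the statement follows from the undecidability of the halting problem. ∎

## 5 Complexity classification for oriented databases

From now on we use bag semantics, and all databases are oriented. Fix a connected digraph query. Let $\mathcal F$ be the set of its oriented obstructions and let $\mathcal K$ be the class of $\mathcal F$-free oriented graphs. This class is closed under subgraphs and disjoint unions.

Let $a$, $b$, and $c$ be the suprema of the in-degrees, out-degrees, and total degrees in $\mathcal K$. Let $\mathcal D(a,b,c)$ be the class of all oriented graphs that obey these three bounds. We call $\mathcal K$ *lopsided* if exactly one of $a$ and $b$ is finite and this number is at least 2. The classes constructed in Section 3 are lopsided.

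**Theorem 9.** *Suppose that $\mathcal K$ is not lopsided. Then the resilience problem on oriented databases in bag semantics is NP-complete, unless one of the following holds.*

1. *$\mathcal K=\mathcal D(a,b,c)$.*
2. *Up to reversing all arcs, there is a finite set $\Lambda$ such that $\mathcal K$ consists of the oriented graphs of out-degree at most 1 that have no directed cycle with length in $\Lambda$.*
3. *$\mathcal K$ consists of the members of $\mathcal D(2,2,2)$ without cyclic triangles, or without transitive triangles, or without both.*

*The problem is in P in cases 1 and 2, and in case 3 if both triangles are forbidden.*

We leave open the two problems in case 3 where only one triangle is forbidden.

We first sketch the strategy. If $a$ and $b$ are finite, then every deviation from the list yields a small gadget with three connections, which simulates the independent set problem. If $a=b=\infty$, the same gadgets deal with antidirected tree obstructions. The remaining obstructions need two further reductions, one from [2] and one from Label Cover. We begin with the algorithms.

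**Lemma 10.** *In case 1, and in case 3 with both triangles forbidden, the problem is in P.*

*Proof.* In case 1, the problem is trivial if $a=b=c=\infty$, and otherwise we replace infinite bounds by the number of arcs. Split each vertex $v$ into $v^-$, of degree at most $a$, and $v^+$, of degree at most $b$. An arc $u\to v$ becomes an edge $u^+v^-$. Add a vertex of degree at least $a+b-c$, joined to $v^-$ by $a$ and to $v^+$ by $b$ parallel edges of weight 0. This is a weighted degree-constrained subgraph problem, which reduces to weighted matching [19].

The other problem is to find a maximum-weight triangle-free simple 2-matching in an undirected graph. This takes polynomial time by [21, Corollary 2]. ∎

**Lemma 11.** *In case 2, the problem is in P.*

*Proof.* We compute a maximum-weight subgraph in $\mathcal K$, allowing the vertices to have an outgoing arc one at a time. Let $M$ be optimal when only the vertices of $U$ may have one, and let $u\notin U$.

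**Claim.** Some optimal solution for $U\cup\{u\}$ contains all directed cycles of $M$ and at most one other directed cycle.

Let $O$ be optimal for $U\cup\{u\}$. For a set $Z$ of vertices, let $M_Z$ and $O_Z$ arise from $M$ and $O$ by exchanging their choices at the vertices of $Z$. We start with $Z=\{u\}$ and maintain two invariants:

- (i) Every vertex of $Z$ reaches $u$ in $M$ along a path whose vertices lie in $Z$ or make the same choice in $M$ and $O$.
- (ii) In $M_Z$, every vertex of $Z$ reaches the vertex that was added to $Z$ last.

Suppose that $M_Z$ has a forbidden cycle. It meets $Z$, since it is not a cycle of $M$. It also has a vertex outside $Z$ where $M$ and $O$ differ, since it is not a cycle of $O$. Choose such a vertex $v$ so that no other one lies between $v$ and the next vertex of $Z$ on the cycle, and add $v$ to $Z$. This preserves (i). It also preserves (ii): the previous last vertex lies on the cycle and hence reaches $v$, and changing the arc leaving $v$ does not affect which vertices reach $v$.

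Eventually $M_Z\in\mathcal K$. By (i), every vertex of $Z$ reaches the sink $u$ in $O_Z$. So every cycle of $O_Z$ is a cycle of $O$, and $O_Z$ is a solution for $U$. Hence $w(O_Z)\le w(M)$, and therefore $w(M_Z)\ge w(O)$. By (i), no cycle of $M$ meets $Z$. By (ii), at most one cycle of $M_Z$ meets $Z$. This proves the claim.

Let $N\ge1$ bound $\Lambda$. We fix the cycles of $M$ and try each of the following:

- nothing more is fixed;
- one further permitted cycle of length at most $N$ is fixed;
- a directed path $v_0\dots v_N$, disjoint from the cycles of $M$, is chosen, and its first arc is fixed.

In each case we add a maximum-weight branching [5] on the arcs that leave those vertices of $U\cup\{u\}$ that have no fixed outgoing arc. In the third case we require it to contain the rest of the path. Any new cycle then contains the entire path and is longer than $N$. So all candidates lie in $\mathcal K$, and by the claim the best one is optimal. ∎

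## 6 Hardness proofs

We call $\mathcal K$ *hard* if its resilience problem on oriented databases is NP-hard. In the reductions, arcs are *fixed* or *optional*. A fixed arc is given more weight than all optional arcs together. The fixed arcs always form a graph in $\mathcal K$, so optimal solutions keep them.

### 6.1 Switches

**Definition 12.** A *switch* is an oriented graph whose arcs are partitioned into a set $H$ of fixed arcs and two sets $X,Y$ of optional arcs. The optional arcs have positive integer weights such that $X$ and $Y$ are precisely the maximum-weight sets $Z\subseteq X\cup Y$ with $H+Z\in\mathcal K$. The graphs $H+X$ and $H+Y$ are the *states* of the switch.

An optional arc $e$ is an *end* if it is a bridge and one of its sides, denoted $B(e)$, has only fixed arcs. Let $A(e)$ be the other side of $e$ in the state containing $e$. Let $B(e)+kA(e)$ be $B(e)$ with $k$ disjoint copies of $A(e)$, each attached by a copy of $e$. The end is *live* if $B(e)+kA(e)\notin\mathcal K$ for some $k$, and *tight* if this holds for $k=2$.

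We say that $x\in X$ and $y\in Y$ *conflict* if $H+x+y\notin\mathcal K$.

**Lemma 13.** *If $H+X$ and $H+Y$ lie in $\mathcal K$ and the conflicts form a connected graph on $X\cup Y$, then suitable weights make $(H,X,Y)$ a switch.*

*Proof.* Weight each arc by its number of conflicts. A feasible set contains at most one arc of each conflict. It has the same weight as $X$ and $Y$ only if it contains exactly one arc of each conflict, and then it is $X$ or $Y$. ∎

**Lemma 14.** *If there is a switch with three live ends, then $\mathcal K$ is hard.*

*Proof.* We first make the ends tight. If an end $e$ is not tight, replace $B(e)$ by $B(e)+A(e)$, with all new arcs fixed. The state containing $e$ stays in $\mathcal K$, since $e$ was not tight. In the other state, the new side is a separate component and a copy of a subgraph of an old state. No new set becomes feasible, so we still have a switch. All sides only grow. Hence, if originally $B(e)+kA(e)\notin\mathcal K$, then $e$ is modified fewer than $k$ times, and the process stops.

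To *join* two copies of the switch at $e$ means to identify their sides $B(e)$. Consider several copies such that each end is joined at most once and any two copies are joined at most once. Choose a state for each copy. If two joined ends are both present, then the resulting graph is not in $\mathcal K$, by tightness. Otherwise, it is a disjoint union of subgraphs of states and lies in $\mathcal K$.

Let $e_1,e_2,e_3$ be the ends. By symmetry, assume $e_1,e_2\in X$. Suppose that $e_3\in Y$. Take three copies $u,v,w$, join $u$ and $v$ at $e_2$, and join $v$ and $w$ at $e_3$. Multiply all weights by 5 and add 1 to each of the four joined ends. The only optimal sets are then $X_u\cup Y_v\cup X_w$ and $Y_u\cup X_v\cup Y_w$. So this is a switch, and its first set contains three tight ends, namely $e_1$ of $u$ and $e_1,e_2$ of $w$. We may therefore assume $e_1,e_2,e_3\in X$.

The independent set problem is NP-hard for graphs $\Gamma$ of maximum degree 3 given with a proper 3-edge-colouring. Indeed, subdividing every edge of a cubic graph twice makes such a colouring easy to find, and raises the independence number by the number of edges. Take one copy of the switch for each of the $n$ vertices of $\Gamma$. For each edge of colour $i$, join the two copies at $e_i$. Multiply all weights by $n+1$ and add 1 to every copy of $e_1$. An optimal solution puts every copy into one of its states, and the copies in state $H+X$ form a maximum independent set. ∎

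### 6.2 Hardness for classes of bounded degree

In this subsection $a$ and $b$ are finite, so every end is live. We write $\mathcal D$ for $\mathcal D(a,b,c)$. All switches are obtained from Lemma 13.

**Lemma 15.** *If $\mathcal K$ is not hard, then it contains every forest in $\mathcal D$.*

*Proof.* Let $T$ be a minimal tree outside $\mathcal K$, and suppose that it is not a star. Then it has an arc $r$, with endpoints $u$ and $v$, such that both sides $K\ni u$ and $L\ni v$ contain an arc. Choose pendant arcs $f$ in $K$ and $g$ in $L$ whose leaves differ from $u$ and $v$. Then $T-f,T-g\in\mathcal K$, where we discard isolated vertices.

Attach copies of $L-g$ to $u$, each by a copy of $r$, as long as both $T-f$ and $T-g$ stay in $\mathcal K$. We keep the names $T$ and $K$ for the enlarged trees. The process stops because degrees are bounded. Let $h$ be the arc attaching the next copy, whose other arcs are fixed.

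Suppose that exactly one of $T-f+h$ and $T-g+h$ is in $\mathcal K$. If it is the first, take $X=\{g,h\}$ and $Y=\{f\}$. If it is the second, exchange $f$ and $g$. This is a switch with three ends.

Suppose that neither is in $\mathcal K$. Attach copies of $K-f$ to $v$, each by a copy of $r$, as long as $T-f$ stays in $\mathcal K$. Let $h'$ attach the next copy. Take $X=\{r\}$ and $Y=\{f,h,h'\}$. Then $r$ conflicts with all of $Y$, and $H+X\in\mathcal K$. The components of $H+Y$ are copies of the earlier $T-g$ and the current $T-f$, so $H+Y\in\mathcal K$. Again we have three ends.

By Lemma 14, every minimal tree outside $\mathcal K$ is therefore a star. Let $\Delta$ be the set of pairs $(i,o)$ such that the star with $i$ in-leaves and $o$ out-leaves is in $\mathcal K$. Suppose that $(i+1,o),(i,o+2)\in\Delta$ and $(i+1,o+1)\notin\Delta$. Fix the star of type $(i,o)$, let $X$ be one more in-leaf, and let $Y$ be two more out-leaves. This is a switch with three ends. So this pattern does not occur, and neither does its mirror image.

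It follows that consecutive maximal elements of $\Delta$ differ by $(1,-1)$. Hence $\Delta=\{(i,o)\mid i\le a,\ o\le b,\ i+o\le c\}$. ∎

**Lemma 16.** *If $\mathcal K$ is not hard, then case 1 or case 3 of Theorem 9 holds.*

*Proof.* Suppose that $\mathcal K\ne\mathcal D$. A *completion* of a graph in $\mathcal D$ is obtained by attaching trees to its vertices while staying in $\mathcal D$. Call a graph *bad* if it has a completion outside $\mathcal K$. Forests are not bad, by Lemma 15. A bad graph that is minimal with respect to subgraphs is connected and has minimum degree at least 2.

To add a *twin* of an arc $e$ at its endpoint $v$ means the following. Add fixed leaves at $v$, in the direction that $e$ has at $v$, as long as the graph stays in $\mathcal D$. Then add one more such leaf as an optional arc. If $e$ is the only other optional arc at $v$, then the twin conflicts with $e$, and using it instead of $e$ respects the degree bounds.

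Suppose that some minimal bad graph $G$ has two disjoint arcs $e$ and $f$. In a completion outside $\mathcal K$, add twins of $e$ and of $f$ at both endpoints. Let $X$ consist of $e$ and the twins of $f$, and let $Y$ consist of $f$ and the twins of $e$. The states are completions of $G-f$ and $G-e$, so they lie in $\mathcal K$. This is a switch with four ends, a contradiction. Hence all minimal bad graphs are triangles, and every triangle-free graph in $\mathcal D$ lies in $\mathcal K$.

Suppose that a bad triangle $xyz$ lies in $\mathcal K$. Then it has a completion $G\in\mathcal K$ and a leaf $p$ such that $G+p$ is a completion outside $\mathcal K$. Say $p$ belongs to the tree at $z$, and let $e=x\to y$ be the opposite arc. Add fixed out-leaves at $x$, and then fixed in-leaves at $y$, as long as $G$ stays in $\mathcal K$. Let $p_x$ and $p_y$ be the next such leaves. Then $X=\{e\}$ and $Y=\{p,p_x,p_y\}$ give a switch with three ends, because $H+Y$ is a forest in $\mathcal D$.

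So no bad triangle lies in $\mathcal K$. If $(a,b,c)=(2,2,2)$, we are in case 3. Otherwise, take a bad triangle. It has arcs $e=x\to y$ and $f=y\to z$. In each of the following cases we find a switch with three ends, whose states are triangle-free members of $\mathcal D$.

If $a<c$, add $a-1$ fixed in-leaves and an optional in-leaf $p$ at $y$. Add a twin $p_x$ of $e$ at $x$ and a twin $p_z$ of $f$ at $z$. Take $X=\{e,p_z\}$ and $Y=\{f,p,p_x\}$. The case $b<c$ is symmetric.

Otherwise, $a=b=c\ge3$. Add a copy $z'$ of $z$, which forms a second bad triangle with $e$, and let $f'=y\to z'$. Add twins $p_x$ of $e$ at $x$, $p_z$ of $f$ at $z$, and $p_{z'}$ of $f'$ at $z'$. Take $X=\{e,p_z,p_{z'}\}$ and $Y=\{f,f',p_x\}$. ∎

### 6.3 Hardness for classes of unbounded degree

Let $K$ be a rooted tree. To *feed* $K$ into a vertex $v$ means to add a new copy of $K$ and an arc from its root to $v$. Let $K^m$ be obtained by feeding $m$ copies of $K$ into a new root. Let $K^{m,k}$ be obtained from $K$ by adding arcs from its root to the roots of $k$ disjoint copies of $K^m$.

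**Lemma 17.** *Suppose that $\mathcal K$ is not hard, that $K^m\in\mathcal K$ for all $m$, and that $K^{m,k}\notin\mathcal K$ for some $m$ and $k$. Then $\mathcal K$ is closed under feeding $K$ into arbitrary vertices.*

*Proof.* Suppose that feeding $K$ into the vertex $v$ of $L\in\mathcal K$ leads out of $\mathcal K$. If we delete all arcs of $L$, then arbitrarily many copies can be fed into $v$. So there are subgraphs $L_0$ and $L_0+g$ of $L$ such that $L_0$ admits arbitrarily many copies, while $L_0+g$ admits only some maximum number $j\ge0$.

Let the fixed part consist of $L_0$ with $j$ copies fed into $v$, and of $m+3$ further copies of $K$. Let $Y$ be the set of arcs feeding the latter into $v$, and let $X=\{g\}$. By Lemma 13 this is a switch. Every $e\in Y$ is an end with $B(e)=K$ and $A(e)\supseteq K^m$, and is therefore live. This contradicts Lemma 14. ∎

**Lemma 18.** *If $a=b=\infty$ and $\mathcal K$ is not hard, then $\mathcal K$ contains all antidirected trees.*

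*Proof.* Call $K$ *out-good* if $K^m,K^{0,k}\in\mathcal K$ for all $m,k$. Define *in-good* by reversing all arcs. A single vertex is out-good.

Let $K$ be out-good. Then $K^{m,k}\in\mathcal K$ for all $m,k$. For otherwise Lemma 17 applies, and it yields $K^{m,k}\in\mathcal K$ after all, by feeding copies of $K$ into the added leaves of $K^{0,k}$.

It follows that $K^m$ is in-good. Indeed, a new root with arcs to $k$ copies of $K^m$ is a subgraph of $K^{m,k}$, and $K^m$ with $k$ in-leaves at the root is a subgraph of $K^{m+k}$. Alternating this step with its mirror image produces the complete antidirected trees of any depth and any branching $m$. Every antidirected tree is contained in one of them. ∎

**Lemma 19.** *If $\mathcal F\ne\emptyset$ and no member of $\mathcal F$ is antidirected, then $\mathcal K$ is hard.*

*Proof.* Let $\operatorname{res}^*(G)$ be the least weight that must be deleted from $G$ so that no member of $\mathcal F$ has a homomorphism to the rest. We first show that computing $\operatorname{res}^*$ is NP-hard on oriented graphs, following [2].

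Suppose that some member of $\mathcal F$ maps to a directed path. Let $k$ be maximal such that none maps to the directed path with $k$ arcs. Then $k\ge1$, since no member is antidirected. Start a fixed directed path with $k-1$ arcs at every vertex of an oriented graph. A set of original arcs can be kept if and only if it has no two consecutive arcs, that is, it lies in a directed cut. The maximum directed cut problem is NP-hard. It remains so on oriented graphs, because replacing an arc by a directed path with three arcs raises the optimum by exactly 1.

Otherwise, let $H_0$ be the core of a member of $\mathcal F$ that is minimal in the homomorphism order. Trees map to directed paths, so $H_0$ contains a cycle of length at least 3. Let $\nu$ be the conjunctive query with an atom $R_{xy}(x,y)$ for each arc $x\to y$ of $H_0$, where the symbols $R_{xy}$ are distinct. By [2, Section 6.1], resilience in bag semantics is NP-hard for every connected self-join-free conjunctive query over a binary signature that contains such a cycle, and so for $\nu$.

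Turn each tuple $R_{xy}(p,q)$ of a database into an arc $(p,x)\to(q,y)$ of the same weight. The resulting graph maps to $H_0$ and is thus oriented. By minimality, a member of $\mathcal F$ maps to one of its subgraphs if and only if $H_0$ does. Since $H_0$ is a core, this happens if and only if the corresponding tuples satisfy $\nu$.

It remains to reduce $\operatorname{res}^*$ to $\operatorname{res}_{\mathcal F}$. Let $G$ have $n$ vertices and total weight $W$. Let $G[N]$ arise by replacing every vertex by $N$ clones and every arc by $N^2$ arcs of the same weight. Clearly, $\operatorname{res}_{\mathcal F}(G[N])\le N^2\operatorname{res}^*(G)$.

Conversely, let $M\subseteq G[N]$ be $\mathcal F$-free. Choosing one random clone of each vertex turns $M$ into a random subgraph $G'$ of $G$. Let $t$ bound the number of vertices in members of $\mathcal F$. Consider a homomorphic image in $G$ of such a member, with $q\le t$ vertices. The choices of clones for which it survives form a $q$-partite $q$-uniform hypergraph. This hypergraph has no complete $q$-partite subhypergraph with $t$ vertices per part, since $M$ is $\mathcal F$-free. By a theorem of Erdős [6], it has $O(N^{q-\varepsilon})$ edges, for some $\varepsilon>0$ depending only on $t$.

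There are $O(n^t)$ images. So for some $N$ polynomial in $n$ and $W$, the probability that any image survives is below $1/(W+1)$. The expected weight of $G-G'$ therefore exceeds $\operatorname{res}^*(G)-1$, and it equals $w(G[N]-M)/N^2$. Thus $\operatorname{res}^*(G)=\lceil\operatorname{res}_{\mathcal F}(G[N])/N^2\rceil$. ∎

For the last case we need a gap problem. Its proof combines the conflict graph of [7] with a standard way of raising the girth (compare [8]). Girth refers to Berge cycles.

**Lemma 20.** *For all $k,g\ge2$ it is NP-hard to distinguish the following cases, given a $k$-uniform hypergraph of girth greater than $g$ and a number $m$.*

- *Some set of $m$ vertices meets every hyperedge at most once.*
- *Every set of $m$ vertices contains a hyperedge.*

*Proof.* We use the hardness of Label Cover [18], in the form given in [9]. For every $\varepsilon>0$ it is NP-hard to decide whether a projection game is satisfiable or has value at most $\varepsilon$. This holds for biregular games whose degrees and alphabets are bounded in terms of $\varepsilon$. Take $\varepsilon=1/(2k^2)$. Let $U$ be the projecting side and $\Sigma$ its alphabet.

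Define a hypergraph $\mathcal H$ on $U\times\Sigma$. A set of $k$ pairs is a hyperedge if they have the same first entry, or if their first entries have a common neighbour at which their labels project to pairwise distinct values. A satisfying labelling gives $|U|$ pairs that meet every hyperedge at most once.

Now let $I$ contain no hyperedge, and let $U'$ be the set of its first entries. Then $|I|\le k|U'|$, and $I$ projects to fewer than $k$ values at each vertex of the other side. Choosing among these values at random satisfies at least a fraction $|U'|/(k|U|)$ of the constraints in expectation. So if the value is at most $\varepsilon$, then $|I|<|U|/2$.

The hypergraph $\mathcal H$ has bounded degree. Colour it with a constant number of colours so that distinct vertices at distance at most 2 have different colours. Let $\delta:=1/(2|\Sigma|)$. There is a fixed $k$-uniform hypergraph $\mathcal E$ of girth greater than $g$, with one part of size $N$ for each colour, such that any $k$ subsets of size at least $\delta N$ from distinct parts span a hyperedge.

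To obtain $\mathcal E$, choose each $k$-set with vertices in distinct parts with probability $D/N^{k-1}$, for a large constant $D$. By the Chernoff bound and a union bound, with high probability all such subsets span at least $N$ hyperedges. The expected number of cycles of length at most $g$ is $O(1)$. Delete one hyperedge from each.

The final hypergraph has the vertices $(x,w)$, where $x$ is a vertex of $\mathcal H$ and $w$ lies in the part of the colour of $x$. A $k$-set is a hyperedge if both of its projections are. By the choice of the colouring, distinct hyperedges through a vertex have distinct projections to $\mathcal E$. So the girth is greater than $g$.

Let $m:=|U|N$. The first case is inherited from $\mathcal H$. For the second, any set of $m$ vertices contains at least $\delta N$ vertices above each of at least $|U|/2$ vertices of $\mathcal H$. The latter contain a hyperedge, which lifts by the choice of $\mathcal E$. ∎

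**Lemma 21.** *If $\mathcal K$ contains all antidirected forests but not all antidirected graphs, then $\mathcal K$ is hard.*

*Proof.* Choose an antidirected graph outside $\mathcal K$ and a set $S$ of vertices whose deletion leaves a forest, with $|S|$ as small as possible. Then $S\ne\emptyset$. Partition $S$ into sources $S^+$ and sinks $S^-$. By symmetry we may assume that there is some $z\in S^+$.

Let $G$ be an antidirected graph with a given partition into sources and sinks, and let $U$ be a set of its sinks. Define $G\langle U\rangle$ by adding $S$ to $G$, together with all arcs

- from $S^+$ and the sources of $G$ to $S^-$,
- from $S^+\setminus\{z\}$ to the sinks of $G$, and
- from $z$ to $U$.

This graph is antidirected. Call $(G,U)$ *bad* if $G$ is a forest and $G\langle U\rangle\notin\mathcal K$. Bad pairs exist by the choice of $S$.

Let $t$ bound the number of vertices in members of $\mathcal F$. In a bad pair, two vertices of $U$ are at distance at most $t$ in $G$. Otherwise, a copy of a member of $\mathcal F$ in $G\langle U\rangle$ would become a forest after deleting $S\setminus\{z\}$, contradicting the minimality of $|S|$. We may therefore choose a bad pair $(G,U)$ for which the least distance $\rho\ge1$ between two vertices of $U$ is as large as possible.

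Take an instance of Lemma 20 with $k=|U|$ and $g=t$, and let $V$ be its vertex set. For each hyperedge take a copy of $G$ and identify $U$ with the hyperedge. The union $G^*$ of these copies and $V$ has girth greater than $t$. Our database is $G^*\langle V\rangle$. The arcs from $z$ to $V$ are optional and have weight 1, and all other arcs are fixed.

If $I\subseteq V$ contains a hyperedge, then $G^*\langle I\rangle\notin\mathcal K$. Now suppose that $I$ meets every hyperedge at most once. Then its vertices are at pairwise distance at least $2\rho$ in $G^*$. A copy of a member of $\mathcal F$ in $G^*\langle I\rangle$ would meet $G^*$ in a forest. It would thus give a bad pair with least distance at least $2\rho>\rho$, which is impossible. So $G^*\langle I\rangle\in\mathcal K$.

Hence $m$ optional arcs can be kept in the first case of Lemma 20, but not in the second. ∎

## 7 Proof of Theorems 9 and 3

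*Proof of Theorem 9.* The tractability statements are Lemmas 10 and 11. Suppose that $\mathcal K$ is not hard. If $a$ and $b$ are finite, then Lemma 16 gives case 1 or case 3.

If $a=b=\infty$, then $\mathcal K$ contains all antidirected forests by Lemma 18, and all antidirected graphs by Lemma 21. So no member of $\mathcal F$ is antidirected. By Lemma 19, $\mathcal F=\emptyset$, and we are in case 1.

Since $\mathcal K$ is not lopsided, the only remaining case, up to reversal, is $a=\infty$ and $b=1$. Apply Lemma 17 to a single vertex $K$, with $m=0$ and $k=2$. It shows that $\mathcal K$ is closed under adding in-leaves. Every graph of out-degree at most 1 arises from isolated vertices and disjoint directed cycles by adding in-leaves. So it lies in $\mathcal K$ if and only if its directed cycles do. In particular, all directed paths lie in $\mathcal K$, so a directed cycle outside $\mathcal K$ is itself a member of $\mathcal F$. There are finitely many of these, and case 2 holds. ∎

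*Proof of Theorem 3.* Suppose that an out-star satisfies a disjunct of $\mu$. At most two inequalities form a bipartite graph, so we can map the leaves to two leaves while respecting all inequalities. Hence the out-star with two arcs also satisfies the disjunct. It follows that $b\in\{0,1,\infty\}$, and likewise $a\in\{0,1,\infty\}$. So $\mathcal K$ is not lopsided, and case 3 of Theorem 9 does not occur. ∎

## References

1. N. Alon, A. Shapira, B. Sudakov. Additive approximation for edge-deletion problems. *Ann. of Math.* 170, 2009.
2. M. Bodirsky, Ž. Semanišinová. The complexity of resilience for digraph queries. arXiv:2601.05346, 2026.
3. M. Bodirsky, Ž. Semanišinová, C. Lutz. The complexity of resilience problems via valued constraint satisfaction problems. *LICS*, 2024.
4. R. Downey, L. Fortnow. Uniformly hard languages. *Theoret. Comput. Sci.* 298, 2003.
5. J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards* 71B, 1967.
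6. P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.
7. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43, 1996.
8. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
9. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.
10. P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2, 1968.
11. C. Freire, W. Gatterbauer, N. Immerman, A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. *Proc. VLDB Endow.* 9, 2015.
12. L. Gishboliner, E. Honest. NP-hardness of the H-free edge-deletion problem. arXiv:2609.09715, 2026.
13. L. Gishboliner, Y. Levanzov, A. Shapira. Trimming forests is hard (unless they are made of stars). arXiv:2310.11277, 2023.
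14. L. Gishboliner, Y. Levanzov, A. Shapira. Hardness of hypergraph edge modification problems. arXiv:2502.06045, 2025.
15. Y. Kobayashi, X. Yin. An algorithm for finding a maximum t-matching excluding complete partite subgraphs. *Discrete Optim.* 9, 2012.
16. R. E. Ladner. On the structure of polynomial time reducibility. *J. ACM* 22, 1975.
17. E. Livshits, B. Kimelfeld, S. Roy. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.* 45, 2020.
18. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
19. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
20. M. Yannakakis. Edge-deletion problems. *SIAM J. Comput.* 10, 1981.
21. Weighted triangle-free 2-matchings. arXiv:2612.28292, 2026.
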